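# Global stabilization of single-input systems with bounded control by finite horizon quadratic MPC

Claude

*Autonomous unpublished manuscript*

*If a single-input linear plant can be globally stabilized under input bounds at all, it can be globally stabilized by ordinary predictive control, with a short fixed horizon and suitably chosen constant quadratic weights.*

**Abstract**

For discrete-time linear systems with input bounds and repeated poles on the unit circle, standard model predictive control (MPC) is known to achieve semi-global stability, with a horizon that grows with the set of initial states. We show that for single-input plants this growth can be avoided by the choice of the weights. For every stabilizable plant with poles in the closed unit disc, there are constant positive definite weights for which quadratic MPC without terminal constraint is globally asymptotically stabilizing. If the poles on the unit circle have largest multiplicity $\mu$, horizon $\mu$ suffices, so the explicit controller has at most $3^\mu$ regions. The proof characterizes the quadratic programs that arise from short-horizon MPC, and finds among them one in which the future moves act as nested saturations. The weights must in general be special: for chains of three or more integrators they form a set of measure zero. The result extends to output feedback, and to multi-input plants if a separate controller is used for each input.

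*Keywords:* Predictive control; Constraints; Global stabilization; Piecewise linear controllers; Nested saturations

## 1. Introduction

A linear system with bounded inputs can be driven to the origin asymptotically from every initial state if and only if it is stabilizable and has no pole outside the unit circle (Sontag, 1984). Saturated linear feedback does not suffice for this task, as shown for continuous-time chains of three or more integrators by Fuller (1969) and Sussmann and Yang (1991). The classical remedy is to nest or add several saturations (Teel, 1992; Sussmann, Sontag, & Yang, 1994; in discrete time, Yang, Sontag, & Sussmann, 1997).

Model predictive control (MPC) handles input bounds by optimization. Bemporad, Morari, Dua, and Pistikopoulos (2002) showed that with a quadratic cost and a fixed horizon it is a piecewise affine law with finitely many regions. They close by observing that their framework covers *semi-global* stabilization of plants with multiple poles on the unit circle. In their double integrator example, the number of regions appears to grow without bound with the horizon. This suggests a question: can one such finite controller stabilize the plant *globally*, if its weights are chosen well?

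For stable plants the answer is yes (Rawlings & Muske, 1993). For plants with poles on the unit circle, the global results that we know modify the formulation. Yoon, Kim, Jadbabaie, and De Persis (2003) and Kim, Yoon, Jadbabaie, and De Persis (2006) treat neutrally stable plants by means of a non-quadratic terminal cost. For repeated poles, Casavola, Giannelli, and Mosca (1999) and Mosca (2005) let the horizon vary with the state. Wang, Grip, Saberi, and Johansen (2012) embed a short-horizon optimization in a low-and-high gain design.

In this paper we show that for single-input plants no modification is needed. The usual stability argument is unavailable, since for repeated poles the value function cannot be a Lyapunov function. We use instead the fact that the future moves are computed, and saturate, but are never applied. With suitable weights they become the inner saturations of a nested design.

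The layer-by-layer convergence argument is that of Teel (1992) and Yang et al. (1997). Viewing the optimality conditions of MPC as an implicit network is also known (Drummond, Baldivieso-Monasterios, & Valmorbida, 2024). Our contribution is to obtain the required network from the given plant, its own input bounds, and constant positive definite weights. Earlier inverse results either match the unconstrained gain (Di Cairano & Bemporad, 2010; Zanon & Bemporad, 2020), or are free to design the constraints or the plant (Hempel, Goulart, & Lygeros, 2015; Löfberg, 2026).

Section 2 states the main result. Section 3 describes the quadratic programs that MPC can generate, and Section 4 constructs the weights. Section 5 explains why they have to be special. Extensions and a triple integrator example are given in Sections 6 and 7.

## 2. Model predictive control and global stability

Consider the system

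$$x(t+1)=Ax(t)+bu(t),\qquad u_{\min}\le u(t)\le u_{\max},\tag{1}$$

with $x(t)\in\mathbb R^n$, a scalar input, and finite bounds $u_{\min}<0<u_{\max}$. At the state $x$, MPC minimizes

$$J(U,x)=\hat x_N'P\hat x_N+\sum_{k=0}^{N-1}\big(\hat x_k'Q\hat x_k+Ru_k^2\big),\qquad \hat x_0=x,\quad \hat x_{k+1}=A\hat x_k+bu_k,\tag{2}$$

over $U=(u_0,\dots,u_{N-1})'\in[u_{\min},u_{\max}]^N$. It applies the first component $\kappa(x)$ of the minimizer $U^*(x)$. Eliminating the predicted states gives the multi-parametric quadratic program (mp-QP) with cost

$$J(U,x)=U'HU+2U'Fx+x'Yx.\tag{3}$$

We denote the rows of $F$ by $f_0,\dots,f_{N-1}$, and index $H$ from zero. The law $\kappa$ is continuous and piecewise affine on $\mathbb R^n$ (Bemporad et al., 2002), hence globally Lipschitz. It has at most $3^N$ regions, one for each combination of active constraints.

A matrix is called Schur if its eigenvalues lie in the open unit disc. For a sequence $w$ we write $\|w\|_a=\limsup_{t\to\infty}\|w(t)\|$.

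**Theorem 1.** *Let $(A,b)$ be stabilizable, with all eigenvalues of $A$ in the closed unit disc. Let $\nu\ge1$ of them, counted with multiplicity, lie on the unit circle, and let $\mu$ be the largest multiplicity among these. For every $R>0$ and every horizon $N$ with $\mu\le N\le\nu$, there exist $Q\succ0$ and $P\succ0$ such that:*

(i) *the origin of $x(t+1)=Ax(t)+b\kappa(x(t))$ is globally asymptotically stable and locally exponentially stable;*

(ii) *for some $\eta,\Gamma>0$, every solution of $x(t+1)=Ax(t)+b\kappa(x(t))+w(t)$ with $\|w\|_a\le\eta$ satisfies $\|x\|_a\le\Gamma\|w\|_a$.*

The case $\nu=0$ is covered by Rawlings and Muske (1993). Hence (1) is globally stabilizable by a controller of the form (2) if and only if it is globally stabilizable by some feedback.

For $\mu\ge2$ and $Q\succ0$, the value function $V(x)=J(U^*(x),x)$ cannot be used to prove (i). Since $U$ is bounded, $V(x)=x'Yx+O(\|x\|)$ for large $x$, with $Y\succeq Q$. If $V$ were nonincreasing along all trajectories, then $A'YA\preceq Y$, and the powers of $A$ would be bounded. But a stabilizable single-input plant has a Jordan block of size $\mu$ on the unit circle.

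Theorem 1 is proved in Sections 3 and 4. There we scale the cost and the variables so that $R=1$ and $\min\{-u_{\min},u_{\max}\}=1$, and we put
$$\bar u=\max\{-u_{\min},u_{\max}\}+\tfrac12 .$$

## 3. The quadratic programs generated by MPC

In this section $A$ is invertible, $(A,b)$ is controllable, and $N\le n$. The vectors
$$b_i=A^{-1-i}b,\qquad i=0,\dots,N-1,$$
are then linearly independent.

### 3.1. Realization by positive definite weights

Given rows $f_0,\dots,f_{N-1}$, let $S$ be the symmetric matrix with

$$S_{ij}=f_jb_i,\qquad i\le j.\tag{4}$$

**Theorem 2.** *The rows $f_0,\dots,f_{N-1}$ arise from (2) with some $Q\succ0$, $P\succ0$ if and only if*

(a) *for $i<j$, the number $f_ib_j-f_jb_i$ depends only on $j-i$;*

(b) $S\succ0$.

*In that case $H=I+S$.*

**Proof.** Let $T_k=(A^k)'QA^k$ for $k<N$, and $T_N=(A^N)'PA^N$. From $\hat x_k=A^k(x+\sum_{i<k}b_iu_i)$ we obtain
$$f_j=b_j'\sum_{k=j+1}^NT_k,\qquad H=I+S.$$
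For $d=j-i\ge1$ it follows that

$$f_ib_j-f_jb_i=\sum_{l=0}^{d-1}(A^lb)'QA^{l-d}b\triangleq\gamma_d(Q).\tag{5}$$

This proves (a). For $x=0$ we have $U'SU\ge\hat x_N'P\hat x_N$, and $\hat x_N\neq0$ whenever $U\ne0$. This proves (b).

Conversely, assume (a) and (b), and let $\gamma_1,\dots,\gamma_{N-1}$ be the numbers in (a). Choose a row $a$ with $aA^{-1}b=1$ and $aA^lb=0$ for $0\le l\le N-2$. We take
$$Q=\theta I+a'h+h'a+\omega a'a,$$
where $\theta,\omega>0$ and the row $h$ are to be chosen. Let $F^Q$ and $I+S^Q$ be the matrices in (3) for the weights $Q$ and $P=0$.

When $x=0$, the states $\hat x_0,\dots,\hat x_{N-1}$ lie in $\ker a$. Therefore $S^Q$ is $\theta$ times a fixed matrix, whatever $h$ and $\omega$ are. Fix $\theta$ so small that $\tilde S=S-S^Q\succ0$. Next,
$$\gamma_d(Q)=\theta\gamma_d(I)+hA^{d-1}b+\sum_{l=0}^{d-2}(hA^lb)(aA^{l-d}b).$$
The equations $\gamma_d(Q)=\gamma_d$ are triangular in the independent unknowns $hA^lb$, $0\le l\le N-2$, so they have a solution $h$. Any $\omega>\|h\|^2/\theta$ then gives $Q\succ0$.

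Put $\tilde F=F-F^Q$ and $\mathcal B=[b_0\ \cdots\ b_{N-1}]$. By (5) the matrix $\tilde F\mathcal B$ is symmetric, and by (4) it equals $\tilde S$. Let $\Pi$ be the orthogonal projector with kernel $\operatorname{im}\mathcal B$, and define $P$ through
$$T_N=\tilde F'\tilde S^{-1}\tilde F+\Pi .$$
If $x'T_Nx=0$, then $x=\mathcal B\alpha$ with $\tilde S\alpha=0$, so $x=0$. Hence $P\succ0$. Finally $\mathcal B'T_N=\tilde F$, so the weights $Q,P$ produce $F^Q+\tilde F=F$. □

Suppose that $f_0,\dots,f_{j-1}$ are fixed. Condition (a) then dictates $S_{1j},\dots,S_{j-1,j}$, and only $S_{0j}$ and $S_{jj}$ remain free. We will use the first to set the influence of the move $u_j$ on the applied input, and the second to secure (b).

### 3.2. Nested form of the optimizer

Factor $H=L'DL$, with $L$ unit upper triangular and $D=\operatorname{diag}(D_0,\dots,D_{N-1})\succ0$. Let $g_j$ be the rows of $D^{-1}(L')^{-1}F$, and let $(c_0,\dots,c_{N-1})$ be the first row of $L^{-1}$. With $v=LU$, and up to a function of $x$ alone,

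$$J=\sum_jD_j(v_j+g_jx)^2,\qquad\text{while}\qquad u_0=\sum_jc_jv_j.\tag{6}$$

Let $H_{(j)}$ and $S_{(j)}$ denote leading $j\times j$ blocks. By triangularity, $D_j$, $g_j$ and $c_j$ depend only on $f_0,\dots,f_j$, and

$$g_j\in D_j^{-1}f_j+\operatorname{span}\{f_0,\dots,f_{j-1}\}.\tag{7}$$

Since $HL^{-1}$ is lower triangular, we also have

$$c_0=1,\qquad c_j=-[1\ 0\ \cdots\ 0]\,H_{(j)}^{-1}s_j,\qquad s_j=(S_{0j},\dots,S_{j-1,j})'.\tag{8}$$

**Definition 1.** A *clipping function* is the projection of $\mathbb R$ onto a closed interval that contains $[-\frac12,\frac12]$ and is contained in $[-\bar u,\bar u]$.

If $\sigma$ is a clipping function, so is $s\mapsto-\sigma(-s)$.

**Lemma 1.** *Assume that $\bar u\sum_{k>j}|L_{jk}|\le\frac12$ for all $j$, and let $v=LU^*(x)$. Then $|v_j|\le\bar u$ for all $j$. If $|g_ix|\le\frac12$ for all $i<j$, then $v_i=-g_ix$ for all $i<j$. If also $j<N$, then $v_j=-\sigma(g_jx)$ for a clipping function $\sigma$, which may depend on $x$.*

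**Proof.** We have $v_j=u_j+d_j$, where $d_j=\sum_{k>j}L_{jk}u_k$ satisfies $|d_j|\le\frac12$. This gives the bound.

Suppose that $v_i=-g_ix$ for all $i<j$. By (6), $\partial J/\partial u_j=2D_j(v_j+g_jx)$ at the optimum. The optimality condition for $u_j$ then says that $v_j$ is the projection of $-g_jx$ onto $[u_{\min}+d_j,\,u_{\max}+d_j]$. In particular, $v_j=-g_jx$ if $|g_jx|\le\frac12$. The claim follows by induction on $j$. □

## 4. Synthesis of the weights

### 4.1. Stabilization of simple poles

The following is a version of the induction step used in nested saturation designs. It allows the saturation limits to vary with time.

**Lemma 2.** *Let the real matrix $M$ have a nonempty set $\Lambda$ of simple eigenvalues on the unit circle, and all its other eigenvalues inside. Let $\beta$ be a real vector, with spectral components $\beta_\lambda$, $\lambda\in\Lambda$. Let $g$ be a real row such that each $\rho_\lambda=g\beta_\lambda/\lambda$ is real and positive. Then there is $\delta>0$ such that, whenever $0<c\le\delta$ and $\|\tilde g-g\|\le\delta$:*

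(a) *$M-c\beta\tilde g$ is Schur;*

(b) *for any clipping functions $\sigma_t$ and any $w$ with $\|w\|_a\le c\delta$, every solution of*
$$z(t+1)=Mz(t)-c\beta\,\sigma_t(\tilde gz(t))+w(t)$$
*satisfies $|\tilde gz(t)|\le\frac12$ for all large $t$.*

**Proof.** Let $\delta\le1$. All constants in this proof depend only on $M,\beta,g,\bar u$. The feedback moves a simple eigenvalue $\lambda\in\Lambda$ to
$$\lambda-c\tilde g\beta_\lambda+O(c^2)=\lambda\big(1-c\rho_\lambda+O(c\delta)\big).$$
This proves (a) for small $\delta$.

For (b), write $z=p+q$, where $p=\sum_\lambda p_\lambda\beta_\lambda$ and $q$ lies in the stable subspace of $M$. Use the inner product for which $|p|^2=\sum_\lambda\rho_\lambda|p_\lambda|^2$. Then
$$|Mp|=|p|,\qquad \Big\langle Mp,\sum_\lambda\beta_\lambda\Big\rangle=gp .$$
For large $t$ we have $w=O(c\delta)$ and $q=O(c)$, and hence $\tilde gz-gp=O(\delta(1+|p|))$.

The function $\phi(s)=\min\{s^2,|s|/2\}$ is Lipschitz, and every clipping function satisfies $s\sigma(s)\ge\phi(s)$ and $|\sigma|\le\bar u$. Therefore $(gp)\,\sigma_t(\tilde gz)\ge\phi(gp)-O(\delta(1+|p|))$, and

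$$|p(t+1)|^2\le|p(t)|^2-2c\,\phi(gp(t))+O\big(c\delta(1+|p(t)|)\big).\tag{9}$$

Let $\ell=|\Lambda|$. The eigenvalues are distinct and $g\beta_\lambda\ne0$, so $\max_{0\le k<\ell}|gM^kp|\ge\alpha|p|$ for some $\alpha>0$. Moreover, $p(t+k)=M^kp(t)+O(c)$ for $k\le\ell$. Summing (9) over $\ell$ steps gives
$$|p(t+\ell)|^2\le|p(t)|^2-2c\big[\phi(\alpha|p(t)|)-C\delta(1+|p(t)|)\big].$$

Given $r>0$, for small $\delta$ the bracket has a positive lower bound on $|p|\ge r$. Thus $|p(t)|$ eventually falls below $r$, and from then on it never exceeds $r+O(c)$. Hence $\|z\|_a=O(r+\delta)$. Choosing first $r$ and then $\delta$ small proves (b). □

### 4.2. Layers of the state space

Until Section 4.5 we assume that all eigenvalues of $A$ lie on the unit circle. Then $\nu=n$ and $(A,b)$ is controllable. Let $\mu_\lambda$ be the multiplicity of the eigenvalue $\lambda$. For $j\ge-1$ define
$$\chi_j(z)=\prod_\lambda(z-\lambda)^{\min\{\mu_\lambda,\,j+1\}},\qquad \mathcal V_j=\operatorname{im}\chi_j(A),\qquad X_j=\mathbb R^n/\mathcal V_j,$$
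and give $X_j$ the quotient norm. The invariant subspaces $\mathcal V_j$ decrease from $\mathcal V_{-1}=\mathbb R^n$ to $\mathcal V_{\mu-1}=0$. We keep the same symbols for the vectors and maps induced on quotients.

Controllability identifies $X_j$ with $\mathbb R[z]/(\chi_j)$, with $A$ acting as multiplication by $z$ and $b$ corresponding to $1$. This has two consequences.

- The vectors $b_0,\dots,b_k$ are independent in $X_j$ whenever $k<\deg\chi_j$.
- On the *layer* $Z_j=\mathcal V_{j-1}/\mathcal V_j\subseteq X_j$, the eigenvalues of $A$ are simple and form the set $\Lambda_j=\{\lambda:\mu_\lambda>j\}$.

In each layer we fix unit eigenvectors $e_\lambda$, with $e_{\bar\lambda}=\bar e_\lambda$. The move $u_j$ will be responsible for the layer $Z_j$. We write
$$A_j=A-b\sum_{i<j}c_ig_i .$$

### 4.3. Off-line construction of the mp-QP

Fix a small $\varepsilon>0$. In this subsection, the constants in $O(\cdot)$ and the finitely many upper bounds imposed on $\varepsilon$ depend only on $A,b,\bar u$. In particular, they do not depend on the coefficients $c_j$ chosen along the way.

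We construct $f_0,\dots,f_{N-1}$ in this order, so that the following properties hold for each $j$.

**(P1)** The row $f_j$ vanishes on $\mathcal V_j$ and is $O(\varepsilon)$. For all $i<j$,
$$f_ib_j-f_jb_i=f_0b_{j-i}-f_{j-i}b_0 .$$

**(P2)** $S_{(j+1)}\succ0$ and $S_{(j+1)}^{-1}=O(1/\varepsilon)$.

**(P3)** If $j\ge\mu$, then $c_j=0$. If $j<\mu$, then $A_{j+1}$ is Schur on $X_j$, and there is $\eta_j>0$ with the following property. For any clipping functions $\sigma_t$ and any $w$ with $\|w\|_a\le\eta_j$, every solution in $X_j$ of

$$z(t+1)=A_jz(t)-c_jb\,\sigma_t(g_jz(t))+w(t)\tag{10}$$

satisfies $|g_jz(t)|\le\frac12$ for all large $t$.

**(P4)** $2N\bar u\|b\|\,|c_j|\le\eta_i$ for all $i<\min\{j,\mu\}$.

By (7) and (P1), the rows $g_0,\dots,g_j$ vanish on $\mathcal V_j$, so the maps in (P3) are well defined.

**The first row.** Let $\beta_\lambda$ be the spectral components of $b$ for $A$ on $X_0$. They are nonzero by controllability. Let $h$ be the real row that vanishes on $\mathcal V_0$ and satisfies $h\beta_\lambda=\lambda$, and put $f_0=\varepsilon h$. Then
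$$S_{00}=\varepsilon hA^{-1}b=\varepsilon|\Lambda_0|,\qquad g_0=ch,\qquad c=\frac{\varepsilon}{1+\varepsilon|\Lambda_0|}.$$
In the variable $cz$, system (10) has the form in Lemma 2, with $\tilde g=g=h$ and disturbance $cw$. For $\varepsilon\le\delta$ this gives (P3), with $\eta_0=\delta$. The other properties are immediate.

**The row $f_j$, $j\ge1$.** We proceed in three steps.

*Step 1: the values on $b_0,\dots,b_j$.* Let $c\in[-\varepsilon,\varepsilon]$ and $\tau\in\{1,2\}$ be parameters. As required by (P1), set
$$S_{ij}=f_ib_j-f_0b_{j-i}+f_{j-i}b_0,\qquad 1\le i<j .$$
These numbers involve only earlier rows and are $O(\varepsilon)$. For $i=0$ the identity in (P1) is trivial.

Since $H_{(j)}=I+O(\varepsilon)$, there is a unique $S_{0j}$ for which (8) gives $c_j=c$, and it is $O(\varepsilon)$. Finally, set
$$S_{jj}=s_j'S_{(j)}^{-1}s_j+\tau\varepsilon=O(\varepsilon).$$
The Schur complement of $S_{(j)}$ in $S_{(j+1)}$ is $\tau\varepsilon$, and $S_{(j)}^{-1}s_j=O(1)$. This gives (P2). It remains to find a row with

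$$f_j\mathcal V_j=0,\qquad f_jb_i=S_{ij},\quad 0\le i\le j.\tag{11}$$

If $j\ge\mu$, then $\mathcal V_j=0$. We take $c=0$, $\tau=1$ and the least-norm solution of (11), and (P1)–(P4) hold. From now on let $j<\mu$.

*Step 2: the values on the layer.* The map $A_j$ agrees with $A$ on $Z_j$, and it is Schur on $X_j/Z_j=X_{j-1}$ by (P3) for $j-1$. So its unit-circle eigenvalues on $X_j$ are simple and form the set $\Lambda_j$. The corresponding spectral components of $b$ are $\beta_\lambda=\zeta_\lambda e_\lambda$, and $\zeta_\lambda\ne0$ because $(A_j,b)$ is controllable. They do not depend on $c$ or $\tau$. There are two cases.

Suppose that $A$ has at least two distinct eigenvalues. Then $\deg\chi_{j-1}\ge j+1$, so $b_0,\dots,b_j$ are independent modulo $Z_j$. We take $\tau=1$ and add to (11) the conditions
$$f_je_\lambda=\varepsilon\lambda|\zeta_\lambda|/\zeta_\lambda,\qquad\lambda\in\Lambda_j .$$
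These equations prescribe values $O(\varepsilon)$ on a fixed independent family in $X_j$, and they respect complex conjugation. Their least-norm solution is therefore real and $O(\varepsilon)$. It satisfies $f_j\beta_\lambda/\lambda>0$. In this case put $\iota=1$.

Otherwise $A$ has a single eigenvalue $\lambda=\pm1$. Then $b_0,\dots,b_j$ is a basis of $X_j$, and (11) determines $f_j=O(\varepsilon)$. The coefficient of $b_j$ in $e_\lambda$ is nonzero, since $b_0,\dots,b_{j-1}$ are independent modulo $Z_j$. So we can choose $\tau\in\{1,2\}$ such that the real number $f_j\beta_\lambda/\lambda$ is nonzero at $c=0$. Let $\iota$ be its sign.

*Step 3: the coefficient.* In both cases $g_j$ is a continuous function of $c$, and by (7) it equals $f_j/D_j$ on $Z_j$. Lemma 2 therefore applies on $X_j$ to
$$M=A_j,\qquad\beta=b,\qquad g=\iota\, g_j\big|_{c=0},$$
and provides a number $\delta$. Choose $c\neq0$ with sign $\iota$, so small that $|c|\le\min\{\varepsilon,\delta\}$, that $\|\iota g_j-g\|\le\delta$, and that (P4) holds. Lemma 2, with gain $|c|$ and $\tilde g=\iota g_j$, gives (P3) with $\eta_j=|c|\delta$. This completes the induction.

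By (P1), (P2) and Theorem 2, the rows $f_j$ arise from weights $Q\succ0$ and $P\succ0$. Since $H=I+O(\varepsilon)$, we have $L=I+O(\varepsilon)$. Hence the hypothesis of Lemma 1 holds for small $\varepsilon$.

### 4.4. Closed-loop convergence

Let $\eta=\frac12\min_{j<\mu}\eta_j$, and consider any closed-loop solution with $\|w\|_a\le\eta$. We claim that for each $j<\mu$, $|g_jx(t)|\le\frac12$ for all large $t$.

Assume this for all indices below $j$. By (6) and Lemma 1, for large $t$,
$$x(t+1)=A_jx(t)-c_jb\,\sigma_t(g_jx(t))+\Big[b\sum_{k>j}c_kv_k(t)+w(t)\Big].$$
By (P4), the bracket has asymptotic norm at most $\eta_j$. Projecting onto $X_j$ and applying (P3) proves the claim for $j$.

Since $c_k=0$ for $k\ge\mu$, it follows that eventually
$$x(t+1)=A_\mu x(t)+w(t).$$
The matrix $A_\mu$ is Schur on $X_{\mu-1}=\mathbb R^n$. This proves (ii), and with $w=0$ it proves global convergence. Near the origin, Lemma 1 shows that the undisturbed closed loop is $x(t+1)=A_\mu x(t)$. This proves (i).

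### 4.5. Plants with stable modes

In general, choose coordinates $x=(x_c,x_s)$ with $A=\operatorname{diag}(A_c,A_s)$, where $A_s$ is Schur and $A_c$ has its eigenvalues on the unit circle. Let $Q_c,P_c,\kappa_c,\eta_c$ be obtained as above for the first subsystem. Take
$$Q=\operatorname{diag}(Q_c,\theta I),\qquad P=\operatorname{diag}(P_c,\theta I),\qquad0<\theta\le1 .$$
In (3) we then have $H=H_c+\theta S_s\succeq I$ and $Fx=F_cx_c+\theta F_sx_s$.

Let $U^\theta$ be the minimizer, and $U^0$ the minimizer for $\theta=0$. Adding their variational inequalities gives
$$\|U^\theta-U^0\|\le\theta\|S_sU^0+F_sx_s\|.$$
Also, $U^0$ is bounded and $\|U^0\|\le\|F_cx_c\|$. With constants $C$ independent of $\theta$, we get

$$|\kappa(x)-\kappa_c(x_c)|\le C\theta\big(\min\{1,\|x_c\|\}+\|x_s\|\big).\tag{12}$$

Let $\|w\|_a\le\min\{1,\eta_c/2\}$. The input is bounded, so $\|x_s\|_a\le C$. By (12), for small $\theta$ the total disturbance acting on the $\kappa_c$-loop has asymptotic norm at most $\eta_c$. Therefore $x$ is bounded, and
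$$\|x_c\|_a\le C\big(\|w\|_a+\theta\|x\|_a\big),\qquad \|x_s\|_a\le C\big(\|w\|_a+\|x_c\|_a+\theta\|x\|_a\big).$$
For small $\theta$ these inequalities imply (ii).

Near the origin the closed loop is linear. Its matrix is continuous in $\theta$, and at $\theta=0$ it is block triangular and Schur. So (i) also holds for small $\theta$, and Theorem 1 is proved. □

## 5. Why the weights must be special

In Section 4.3 the row $f_0$ vanishes on $\mathcal V_0$. The applied input thus depends on the deeper layers only through the future moves. We now show that a condition of this kind cannot be avoided.

Consider the integrator chain

$$x_i(t+1)=x_i(t)+x_{i+1}(t)\quad(i<n),\qquad x_n(t+1)=x_n(t)+u(t),\qquad|u(t)|\le1,\tag{13}$$

and let $e_1$ be the first coordinate vector. The next statement adapts to MPC the obstruction of Fuller (1969) and Sussmann and Yang (1991).

**Proposition 1.** *Consider (13) with $n\ge3$, any horizon, and weights $Q,P\succeq0$, $R>0$. If $f_0e_1\ne0$, the MPC closed loop has an unbounded trajectory.*

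**Proof.** The optimality condition for $u_0$ gives $\kappa(x)=-\operatorname{sign}f_0x$ whenever $|f_0x|>\sum_j|H_{0j}|$. Put $\alpha=f_0e_1$. Then for some $C$,

$$\kappa(x)=-\operatorname{sign}(\alpha x_1)\quad\text{whenever}\quad|x_1|>C\big(1+\max_{i\ge2}|x_i|\big).\tag{14}$$

If $\alpha<0$, start from a large positive multiple of $e_1$. Under $u\equiv1$ we have $x_1(t)=x_1(0)+\binom tn$, while the other components have lower degree in $t$. So (14) maintains $u\equiv1$.

Let $\alpha>0$. For nonzero $x\ge0$, let $T(x)$ be the unique positive root of
$$\sum_{i=0}^{n-1}x_{i+1}\frac{t^i}{i!}=\frac{t^n}{n!}.$$
It is continuous in $x$. We claim that if $T(x)$ is large enough, the trajectory from $x$ reaches a state $-\tilde x$ with $\tilde x\ge0$ and $T(\tilde x)\ge2T(x)$. Since $\kappa$ is odd, iterating the claim proves the proposition.

Take any sequence of such initial states with $T=T(x)\to\infty$. Interpolate the trajectories linearly, and rescale them as $\xi_i(\tau)=T^{i-n-1}x_i(T\tau)$. The initial values lie in the compact simplex $\{\xi\ge0:T(\xi)=1\}$. By the Arzelà–Ascoli theorem and (14), a subsequence converges locally uniformly to $\xi=(y,\dot y,\dots,y^{(n-1)})$, where $|y^{(n)}|\le1$, and $y^{(n)}=-\operatorname{sign}y$ wherever $y\ne0$.

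The first nonzero component of $\xi(0)$ is positive, so $y>0$ for small $\tau>0$. Hence, for some $\theta_i\ge0$ with sum one,
$$n!\,y(\tau)=\sum_{i<n}\theta_i(\tau^i-\tau^n),\qquad0\le\tau\le1 .$$
The function $y$ changes sign at $\tau=1$. Until its next zero,
$$-n!\,y(1+\tau)=\sum_{i<n}\theta_i\big[(1+\tau)^n-(1+\tau)^i\big]-2\tau^n .$$
Each coefficient of this polynomial is at least the corresponding coefficient of
$$\psi(\tau)=\tau(1+\tau)^{n-1}-2\tau^n .$$
Since $n\ge3$, $\psi$ is positive on $(0,1+\sqrt2)$.

Fix $\tau_0\in(0,0.4)$ so small that $\psi,\psi',\dots,\psi^{(n-1)}$ are positive at $\tau_0$. Then $-\xi(1+\tau_0)$ has positive components, and
$$T(-\xi(1+\tau_0))\ge1+\sqrt2-\tau_0>2 .$$
These inequalities are strict, so the claim holds at time $\lfloor(1+\tau_0)T\rfloor$ far enough along the subsequence. As the sequence was arbitrary, the claim follows. □

**Corollary 1.** *Consider (13) with $n\ge3$. For almost every pair of positive definite matrices $(Q,P)$, no choice of $N$ and $R$ is globally stabilizing. If $P$ is the stabilizing solution of the algebraic Riccati equation for $(Q,R)$, no horizon is globally stabilizing.*

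**Proof.** For each $N$, $f_0e_1$ is a nonzero linear function of $(Q,P)$ that does not involve $R$. This proves the first statement.

For the second, let $\rho=R+b'Pb$ and $K=\rho^{-1}b'PA$, so that $Q+A'PA=P+\rho K'K$. Iterating this identity and using $Ae_1=e_1$ gives
$$f_0e_1=\rho K_1\Big(1+\sum_{k=0}^{N-2}KA^kb\Big).$$
In the variable $s=z-1$, the characteristic polynomial of $A-bK$ is $s^n+K_ns^{n-1}+\dots+K_1$. Its roots have negative real parts, so all $K_i>0$. Since $A^kb\ge0$, we get $f_0e_1>0$. □

The Riccati weight reproduces the constrained linear quadratic regulator on compact sets when the horizon is long enough (Chmielewski & Manousiouthakis, 1996; Bemporad et al., 2002). For these plants, that semi-global guarantee cannot be made global without changing the terminal weight.

## 6. Output feedback and multi-input plants

### 6.1. Output feedback

**Corollary 2.** *In the setting of Theorem 1, let only $y=Cx$ be measured, with $(C,A)$ detectable. If $\kappa$ is evaluated at the estimate of a stable Luenberger observer, the closed loop is globally asymptotically stable.*

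**Proof.** The estimation error $e$ obeys an autonomous Schur system. Since $\kappa$ is globally Lipschitz, $w=b[\kappa(x+e)-\kappa(x)]$ tends to zero. Theorem 1(ii) gives $x(t)\to0$. Near the origin, the system in $(x,e)$ is linear and block triangular, with Schur diagonal blocks. □

### 6.2. Several inputs

**Corollary 3.** *Let $(A,B)$ be stabilizable, with all eigenvalues of $A$ in the closed unit disc. Let the $m$ inputs be confined to a box with the origin in its interior. Then the plant is globally asymptotically stabilized by at most $m$ single-input controllers of the form (2), each using its own block of state coordinates. No horizon exceeds the size of the largest Jordan block of $A$ on the unit circle.*

**Proof.** Split off the Schur part of $A$. The remaining pair is controllable. Choose a basis adapted to the subspaces reachable with the inputs $1,\dots,i$, for $i=1,\dots,m$. Then
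$$x^i(t+1)=A_{ii}x^i(t)+b_{ii}u^i(t)+\sum_{k>i}\big(A_{ik}x^k(t)+b_{ik}u^k(t)\big),$$
where each $(A_{ii},b_{ii})$ is controllable. The minimal polynomial of $A_{ii}$ divides that of $A$.

Apply Theorem 1, with the shortest horizon, to each nonempty block, and set the remaining inputs to zero. By (ii) and downward induction on $i$, all $x^i$ and $u^i$ tend to zero. So does the Schur part. Near the origin the closed loop is again linear and block triangular, with Schur diagonal blocks. □

## 7. Example: the triple integrator

Consider (13) with $n=3$, and choose $N=3$, $R=50$,

$$Q=\begin{bmatrix}800&-79&30\\-79&10&0\\30&0&10\end{bmatrix}\succ0,\qquad P=\begin{bmatrix}80&-31&1\\-31&17&-2\\1&-2&2\end{bmatrix}\succ0 .$$

The mp-QP (3) has

$$H=\begin{bmatrix}100&10&-1\\10&75&0\\-1&0&52\end{bmatrix},\qquad F=\begin{bmatrix}0&0&50\\0&-15&-5\\1&1&-1\end{bmatrix}.$$

The zeros of $F$ are those required by (P1). We verify global stability directly.

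Let sat denote projection onto $[-1,1]$. We use the following fact about the scalar recursion $y^+=y-a\operatorname{sat}(ky+e)+w$. If $a,k>0$, $ak\le1$ and $\|w\|_a<a$, then

$$\|ky\|_a\le\|e\|_a+\|w\|_a/a.\tag{15}$$

Indeed, the right-hand side of the recursion is nondecreasing in $y$, $-e$ and $w$, so it suffices to compare with constant $e$ and $w$.

*First layer.* Optimality gives $u_0=-\operatorname{sat}(0.5x_3+0.1u_1-0.01u_2)$. By (15), $\|x_3\|_a\le0.22$, so $u_0$ is eventually unsaturated.

*Second layer.* From then on, $y=x_2+2x_3$ satisfies
$$y^+=y-0.2u_1+0.02u_2,\qquad u_1=\operatorname{sat}\frac{15y-20x_3-0.1u_2}{74}.$$
By (15), $\|y\|_a<0.8$, and $u_1$ is eventually unsaturated.

*Third layer.* From then on, $296u_0=-6x_2-152x_3+3u_2$. The variable $z=6x_1+152x_2+296x_3$ satisfies
$$z^+=z+3u_2,\qquad u_2=-\operatorname{sat}\frac{148z-21590y-1060x_3}{46167}.$$
Here $\|e\|_a<0.4$ and $w=0$. By (15), $u_2$ is eventually unsaturated as well.

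Every trajectory therefore eventually follows the linear law
$$u=-\frac{3x_1+315x_2+7901x_3}{15389},$$
which is also the law near the origin. Its closed-loop eigenvalues are $1+s$, where
$$15389s^3+7901s^2+315s+3=0 .$$
This polynomial alternates in sign at $s=0,\,-0.02,\,-0.1,\,-1$, so all three eigenvalues lie in $(0,1)$.

The explicit controller has at most 27 regions and is globally asymptotically stabilizing. By Proposition 1, an arbitrarily small change of the entry $P_{11}$ creates unbounded trajectories.

## 8. Conclusions

We have shown that quadratic MPC with a fixed horizon and no terminal constraint can globally stabilize every single-input linear plant that admits a bounded globally stabilizing feedback. A horizon equal to the largest multiplicity of a pole on the unit circle is enough.

The weights are constructed for stability and give low gains, and we make no claim about performance. For chains of three or more integrators they must satisfy an exact linear relation, which an implementation has to preserve.

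Three questions remain open. We do not know the shortest horizon that suffices for a given plant, or whether suitable weights exist for every horizon $N>\nu$. We also do not know whether every globally stabilizable multi-input plant can be handled by one centralized problem of the form (2).
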